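# The Price of Consistency in Convex Multipartite Ranking

Claude

*Autonomous unpublished manuscript*

### Abstract

Uematsu and Lee made convex pairwise ranking consistent for three or more ordered categories by adding a term to the risk. We show that their corrected loss can misrank almost all pairs of a noise-free problem that a linear function ranks perfectly, and that this defect cannot be repaired. Consider any non-negative convex loss on lists of $m$ independent items that is symmetric in the items, depends only on score differences, and sorts a single list correctly. With at least three categories and positive costs, either its linear minimizers have normalized ranking risk arbitrarily close to one on separable problems in the plane, or its unrestricted minimizers have excess risk at least $1/(240m)$ on a problem with at most four points. For the costs treated by Uematsu and Lee the order $1/m$ is sharp: a perturbed sorting loss solves every finitely supported separable problem and has limiting excess risk at most $6/m$, whatever the number of categories. The quantitative lower bounds use unbalanced categories, but the two kinds of consistency remain incompatible at any fixed positive category proportions. For the same costs, an ordinal regression method with estimated intercepts achieves both.

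## 1 Introduction

Ranking functions for ratings, relevance grades and disease stages are commonly estimated by minimizing a convex risk. Two guarantees are natural for such a method. When all functions are available, it should recover the optimal ordering, however noisy the labels are. When only a linear class is available and some member of the class ranks perfectly, it should find a perfect ranking. We call these properties *Bayes consistency* and *realizable consistency*.

In bipartite ranking one need not choose between them. The pairwise losses of RankBoost (Freund et al. 2003) and RankNet (Burges et al. 2005) are Bayes consistent; see Gao and Zhou (2015) and Uematsu and Lee (2017). They are also realizably consistent, since scaling up a perfect ranking function drives their risk to zero.

With three or more categories, these losses keep the second property and lose the first. Uematsu and Lee (2013, Theorem 4) restored the optimal ordering by an extra term, which among other things penalizes score differences within a middle category. It is natural to ask whether a better correction exists, perhaps with label-dependent margins, a non-smooth loss, or longer lists.

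Earlier negative results do not answer this question. Duchi et al. (2010) and Calauzènes et al. (2012) established inconsistency of convex surrogates for general preference data, whereas Bayes consistent convex losses do exist in our setting. Rudin and Wang (2018) gave examples in which particular convex losses rank poorly over a restricted class. Mao et al. (2023) and Mohri and Zhong (2026) ruled out informative regret bounds for pairwise surrogates over equicontinuous classes. Closest in spirit are Long and Servedio (2013), who distinguished the two kinds of consistency in multicategory classification, and Zhang and Agarwal (2020), who examined the role of the function class in that distinction.

We prove that in multipartite ranking the two properties exclude each other for all symmetric, shift-invariant convex losses that sort a single list correctly, at every fixed list length $m$. We also quantify the conflict. A loss whose worst-case excess risk is below $1/(240m)$ must rank some separable problems almost entirely backwards. Under the cost condition of Uematsu and Lee, realizable consistency is compatible with excess risk $6/m$.

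Section 2 gives the setting. Section 3 presents the lower bounds, and Section 4 shows that their order is attained. Section 5 compares them with ordinal regression, Section 6 works out a balanced example, and Section 7 concludes. Proofs are collected in the Appendix.

## 2 Review of Multipartite Ranking

Let $(X,Y)$ and $(X',Y')$ be independent with distribution $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,K\}$. Write $\pi_k=P(Y=k)$, and assume that $Y$ is not constant. Placing category $j$ above category $i>j$ costs $c_{ji}>0$. With $l_0(t)=I(t<0)+\frac12I(t=0)$, define

$$R(f)=\frac1N\,E\big[c_{Y'Y}I(Y>Y')\,l_0(f(X)-f(X'))\big],\qquad N=\sum_{j<i}c_{ji}\pi_j\pi_i,$$

and $R^*=\inf_fR(f)$. A perfect ranking has risk $0$, a constant function has risk $1/2$, and a reversed perfect ranking has risk $1$. Uematsu and Lee divide by $P(Y>Y')$ instead of $N$. The two risks agree for unit costs, and in general their ratio does not depend on $f$.

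Our lower bounds hold for all positive costs. The positive results concern costs of the form

$$c_{ji}=w_iw_j(s_i-s_j),\qquad w_k>0,\quad s_1<\dots<s_K. \tag{1}$$

For positive costs, this is the condition of Theorem 3 and Corollary 1 in Uematsu and Lee (2013), and it always holds when $K=3$. One may take $w_i=(c_{1i}+c_{iK})/\sqrt{c_{1K}}$ and $s_i=c_{1i}/(c_{1i}+c_{iK})$, with $c_{11}=c_{KK}=0$.

### 2.1 Convex Losses on Lists

A *list loss of order* $m\ge2$ is a function $L:\mathcal Y^m\times\mathbb R^m\to[0,\infty)$ with the following properties.

* **(L1)** $L(\mathbf y;\mathbf t)$ is convex in the scores $\mathbf t$.
* **(L2)** $L$ is unchanged when the pairs $(y_i,t_i)$ are permuted, or when a constant is added to all scores.
* **(L3)** For each $\mathbf y$ there is $\gamma>0$ such that $L(\mathbf y;\mathbf t)\ge\inf L(\mathbf y;\cdot)+\gamma$ whenever $y_i>y_j$ and $t_i\le t_j$ for some $i,j$.

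Condition (L3) says that minimizing the loss on one list sorts that list. It is akin to the soundness requirement of Xia et al. (2008). No differentiability is assumed. The risk of $L$ is

$$R_L(f)=E\,L(Y_1,\dots,Y_m;f(X_1),\dots,f(X_m)),$$

where the $m$ items are drawn independently from $P$.

The pairwise exponential, logistic and hinge losses are list losses of order two. So is $\{(t_1-t_2)-(y_1-y_2)\}^2$, which amounts to least squares with an intercept. Under (1), the corrected risk of Uematsu and Lee is proportional to the risk of

$$L(i,j;t,t')=c_{1i}c_{jK}\,l(t-t')+c_{1j}c_{iK}\,l(t'-t), \tag{2}$$

where $l\ge0$ is convex, non-increasing and differentiable with $l'(0)<0$. It satisfies (L3) because, for $i>j$, its derivative in $t$ at $t=t'$ is $c_{1K}c_{ji}l'(0)<0$.

### 2.2 Two Notions of Consistency

A sequence $f_n\in\mathcal F$ is *minimizing in* $\mathcal F$ if $R_L(f_n)\to\inf_{\mathcal F}R_L$. Let $P$ have finite support.

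* $L$ is *Bayes consistent at* $P$ if $R(f_n)\to R^*$ for every sequence minimizing in the class of all functions.
* $L$ is *realizably consistent at* $P$ if, for every linear space $\mathcal F$ containing a function of ranking risk zero, $R(f_n)\to0$ for every sequence minimizing in $\mathcal F$.

We omit "at $P$" when a property holds for all finitely supported $P$. The failure of Bayes consistency is measured by

$$\mathcal E(L)=\sup\ \limsup_n\{R(f_n)-R^*\},$$

where the supremum is over finitely supported $P$ and sequences minimizing in the class of all functions.

## 3 Lower Bounds for Convex Risk Minimization

Call $\mathbf u\in\mathbb R^m$ *concordant* with $\mathbf y$ if $y_i>y_j$ implies $u_i\ge u_j$. Call $L$ *monotone at* $\mathbf y$ if

$$L(\mathbf y;\mathbf t+\mathbf u)\le L(\mathbf y;\mathbf t)$$

for all $\mathbf t$ and all concordant $\mathbf u$. The behavior of a loss at just three label vectors already forces one of two failures.

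**Theorem 1.** *Let $K\ge3$, let the costs be positive, and let $L$ be a list loss of order $m$. Put $\mathbf y^k=(k,2,\dots,2)$ for $k=1,2,3$.*

*(i) Suppose that $L$ is not monotone at some $\mathbf y^k$. For every $\zeta\in(0,1)$ there is a finitely supported distribution on $\mathbb R^2\times\mathcal Y$, with all categories present, under which the first coordinate has ranking risk zero, while every sequence minimizing in the class of linear functions eventually satisfies*

$$R(f_n)>1-\zeta .$$

*(ii) Suppose that $L$ is monotone at $\mathbf y^1,\mathbf y^2,\mathbf y^3$. There is a distribution with at most four values of $X$ under which $R_L$ attains its minimum over all functions, and every minimizer $f$ satisfies*

$$R(f)-R^*\ge\frac1{240\,m}.$$

Thus every list loss with $\mathcal E(L)<1/(240m)$, and in particular every Bayes consistent one, suffers the reversal in (i). The corrected loss (2) falls directly under (i) for every admissible $l$, because $L(2,2;t,0)$ is a positive multiple of the unbounded function $l(t)+l(-t)$.

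The example for (i) borrows from Long and Servedio (2010) the idea of letting a few points turn a linear minimizer away from the separating direction. Here no label noise is needed. For (ii), monotonicity implies that a middle item can be pulled down only as strongly as a top item in the same list is pulled up. A group of middle items with mass $\delta$ appears in at most a fraction $m\delta$ of the lists. When $m\delta$ is small, the loss cannot respond to the group as the optimal ordering requires without distorting the ordering elsewhere.

### 3.1 Known Category Proportions

Both constructions make the second category dominant. One might therefore hope to avoid the conflict by balancing the categories, or by adapting the loss to their proportions. The next theorem rules this out.

**Theorem 2.** *Let $K\ge3$, let the costs be positive, and fix positive proportions $\pi=(\pi_1,\dots,\pi_K)$. No list loss, of any order, is both Bayes consistent and realizably consistent at every finitely supported distribution with proportions $\pi$.*

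The loss here may depend on $\pi$. The statement is qualitative, and we do not claim the numerical bounds of Theorem 1 at fixed $\pi$.

## 4 Sharpness of the Lower Bound

Assume (1), and let $\mathbf Z$ be a standard normal vector in $\mathbb R^m$. Define

$$L_m(\mathbf y;\mathbf t)=\Big(\prod_{i=1}^mw_{y_i}\Big)E\,M_{\mathbf y}(\mathbf t+\mathbf Z),\qquad M_{\mathbf y}(\mathbf t)=\max_\sigma\sum_{i=1}^m(s_{y_{\sigma(i)}}-s_{y_i})\,t_i,$$

where $\sigma$ ranges over permutations. Up to the weights and an additive term free of $\mathbf t$, this is a perturbed Fenchel–Young loss of Berthet et al. (2020), built on the permutations of the observed labels. A stochastic gradient requires one sort.

That set of permutations changes with the labels. An item's own label therefore influences its fitted value, and the usual unbiasedness argument for such losses does not apply. The next theorem bounds the resulting error.

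**Theorem 3.** *Under (1), $L_m$ is a realizably consistent list loss with $\mathcal E(L_m)\le6/m$. When $w_k\equiv1$, every distribution and every measurable $f$ satisfy*

$$R(f)-R^*\le\frac6m+\frac1N\left[\frac{2(s_K-s_1)}{\sqrt m}\big\{R_{L_m}(f)-\inf R_{L_m}\big\}\right]^{1/2}.$$

A realizably consistent loss cannot fall under Theorem 1(i). Combining the two theorems gives the exact order of the best compromise, with constants that do not depend on $K$ or on the costs.

**Corollary 1.** *For $K\ge3$, costs of the form (1), and every $m\ge2$,*

$$\frac1{240\,m}\le\inf\{\mathcal E(L):L\text{ is a realizably consistent list loss of order }m\}\le\frac6m .$$

## 5 Relation to Ordinal Regression

Ordinal regression estimates auxiliary parameters from the whole population, so it lies outside the scope of Theorems 1 and 2. Consider the weighted negative log likelihood of the adjacent-categories logit model with fixed scores $s_k$ (see Agresti 2010):

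$$\ell(y;t,\theta)=w_y\Big[\log\sum_{k=1}^Ke^{s_kt-\theta_k}-(s_yt-\theta_y)\Big].$$

It is jointly convex in $(t,\theta)$. Standard exponential family calculations give the following.

**Proposition 1.** *Under (1), joint minimization of $E\,\ell(Y;f(X),\theta)$ over $f$ and $\theta\in\mathbb R^K$ is both Bayes consistent and realizably consistent.*

Convexity alone therefore does not cause the conflict. On the population level, this ordinal regression method has a pair of guarantees that no list loss of fixed order can provide.

## 6 Numerical Illustration

The effect of the extra term can be large even with balanced categories. Take $K=3$, unit costs and equal proportions. Let $X=(0.99,0.02)$ in category 3 and $X=-(0.99,0.02)$ in category 1. In category 2, let $X$ take each of the values $\pm(1,0)$ with probability $0.45$ and each of $\pm(0,1)$ with probability $0.05$.

The sum of the coordinates ranks perfectly. Every sequence of linear functions minimizing the uncorrected exponential risk is therefore eventually perfect.

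For $f(x)=\beta^\top x$, put $t=0.99\beta_1+0.02\beta_2$. The corrected exponential risk is proportional to

$$(e^{-t}+0.9\cosh\beta_1+0.1\cosh\beta_2)^2 .$$

Its minimizer solves $\sinh\beta_1=1.1e^{-t}$ and $\sinh\beta_2=0.2e^{-t}$. Both coefficients are positive, and $\sinh2\beta_2<0.41e^{-t}<\sinh\beta_1$. Hence $\beta_2<\beta_1/2$, which gives $\beta_2<t<\beta_1$. The point $(1,0)$ is placed above category 3 and the point $(-1,0)$ below category 1. The ranking risk is exactly $(0.45+0.45)/3=0.3$.

## 7 Conclusion

Within the class (L1)–(L3), the correction of Uematsu and Lee cannot be improved so as to retain the behavior of RankBoost and RankNet on separable data. With three or more categories and costs of the form (1), a realizably consistent loss with worst-case excess risk $\epsilon$ requires lists of length of order $1/\epsilon$, and that length suffices.

Our results concern population risks and shift-invariant losses. Two questions remain open: the best constant in Corollary 1, and the best rate in $m$ when the category proportions are fixed.

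## Appendix

### Preliminary Lemmas

**Lemma 1.** *Let $L$ be a list loss.*

*(a) If $L$ is not monotone at $\mathbf y$, there is a non-constant concordant $\mathbf u\in\{0,1\}^m$ with $L(\mathbf y;\lambda\mathbf u)\to\infty$ as $\lambda\to\infty$.*

*(b) There are $r,r'>0$ with $L(\mathbf y^3;r,0,\dots,0)<L(\mathbf y^3;\mathbf 0)$ and $L(\mathbf y^1;-r',0,\dots,0)<L(\mathbf y^1;\mathbf 0)$.*

*(c) Let $J\ge0$ be convex and $\chi$ linear on a linear space. If $\chi(h)<0$ and $J(h)<\inf_{\chi=0}J$ for some $h$, then every sequence minimizing $J$ eventually has $\chi<0$.*

*Proof.* (a) If a finite convex function does not tend to infinity along a ray, it is non-increasing in that direction from every starting point (Rockafellar 1970, Theorem 8.6). Such directions form a convex cone, which contains $\pm\mathbf 1$ by (L2). Every concordant vector is a constant plus a non-negative combination of the indicators of its upper level sets, and these indicators are concordant. One of them must lie outside the cone.

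(b) By (L1) and (L2), replacing the scores of the label-2 items by their average does not increase the loss. Hence $\inf L(\mathbf y^3;\cdot)=\inf_tL(\mathbf y^3;t,0,\dots,0)$. By (L3), the values at $t\le0$ stay away from this infimum. The case of $\mathbf y^1$ is symmetric.

(c) If $\chi(f)\ge0$, the segment from $h$ to $f$ meets $\{\chi=0\}$. Convexity then gives $J(f)\ge\inf_{\chi=0}J>J(h)$. □

The next lemma uses two configurations of points with weights $(a_x,\mu_x,b_x)$, where $\delta=1/(14m)$.

| | $A$ | $B$ | $C$ | $D$ |
|---|---|---|---|---|
| I | absent | $(0,1,0)$ | absent | $(20,0,21)$ |
| II | $(21,0,20)$ | $(0,1-\delta,0)$ | $(0,\delta,60)$ | $(20,0,40)$ |

A function on a configuration is *correct* if it is strictly increasing in alphabetical order. We normalize $f(B)=0$.

**Lemma 2.** *Let $\varphi,\psi:\mathbb R\times\mathbb R^{m-1}\to[0,\infty)$ be convex and invariant under a common shift of all arguments. Suppose that $\varphi$ is non-decreasing and $\psi$ is non-increasing in each of the last $m-1$ arguments. Put $\varphi_0(t)=\varphi(t;\mathbf 0)$ and $\psi_0(t)=\psi(t;\mathbf 0)$, and suppose that $\varphi_0'(0+)<0<\psi_0'(0-)$. Define*

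$$V(f)=\sum_xE\big[a_x\psi(f(x);T)+b_x\varphi(f(x);T)\big],$$

*where $T$ lists the scores of $m-1$ independent draws from $\mu$.*

*Then one of the two configurations has the following property. If $V_\epsilon$ is convex and $V_\epsilon-V$ has Lipschitz constant $O(\epsilon)$ on each bounded set, then for all small $\epsilon$ the function $V_\epsilon$ has a minimizer, and no minimizer is correct.*

*Proof.* Derivatives are taken from the right. The function $\varphi_0+\psi_0$ tends to infinity in both directions. The event that all draws equal $B$ shows that $f(A)$ and $f(D)$ are bounded on sublevel sets of $V$. In configuration II, the event that all draws equal $C$ bounds $f(A)-f(C)$. Hence $V$ is coercive. By convexity, for small $\epsilon$ the minimizers of $V_\epsilon$ exist and lie in a fixed ball. At any of them, the derivative of $V$ in a fixed direction is at least $-O(\epsilon)$.

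Let $\rho=21/20$. If $\psi_0'(0)>-\rho\varphi_0'(0)$, use configuration I. For small $\epsilon$, the derivative of $V_\epsilon$ at $f(D)=0$ is positive, so every minimizer has $f(D)\le0$.

Otherwise $\psi_0'(0)\le-\rho\varphi_0'(0)$, and we use configuration II. Suppose that, for arbitrarily small $\epsilon$, some minimizer has $f(A)<0<d<f(D)$, where $d=f(C)$. Let $\Omega$ be the event that some draw equals $C$. Its probability $q$ is below $1/14$. With this $f$ fixed, set

$$F_0(t)=-(1-q)\varphi_0'(t),\qquad F_1(t)=-\frac{\partial}{\partial t}E[\varphi(t;T)I(\Omega)],\qquad G(t)=\frac{\partial}{\partial t}E\,\psi(t;T).$$

By shift invariance, $\varphi$ is non-increasing and $\psi$ is non-decreasing in $t$. Thus the three functions are non-negative, $F_0$ and $F_1$ are non-increasing, and $G$ is non-decreasing. Put

$$\Xi=\rho G(0)-F_0(0).$$

We test optimality in three directions.

*Raise $f(A)$.* Since $f(A)<0$, we obtain $F_0(0)+F_1(0)\le\rho G(0)+O(\epsilon)$. Therefore

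$$F_1(d)\le F_1(0)\le\Xi+O(\epsilon). \tag{3}$$

*Raise $f(A)$ and $f(C)$ by $h$.* Then $T$ becomes $T^h$, where $T\le T^h\le T+h\mathbf 1$ and $T^h=T$ off $\Omega$.

* Replacing $T$ by $T^h$ cannot increase $\psi$. The $\psi$ terms therefore contribute at most $21G(0)$ to the derivative.
* For $x\in\{A,C\}$ we have $\varphi(f(x)+h;T^h)\le\varphi(f(x);T)$ on $\Omega$. These two terms contribute at most $-20F_0(0)-60F_0(d)$.
* The $\varphi$ term at $D$ changes only on $\Omega$, where $\varphi(f(D);T^h)\le\varphi(f(D)-h;T)$. Since $f(D)>d$, it contributes at most $40F_1(d)$.

Thus $60F_0(d)\le20\,\Xi+40F_1(d)+O(\epsilon)$. By (3), $F_0(d)\le\Xi+O(\epsilon)$.

*Lower $f(D)$.* Since $f(D)>d$, we obtain

$$G(d)\le2\{F_0(d)+F_1(d)\}+O(\epsilon)\le4\,\Xi+O(\epsilon). \tag{4}$$

It remains to bound $\Xi$. For every $T\in\{0,d\}^{m-1}$, convexity and monotonicity give

$$\frac{\partial\psi}{\partial t}(0;T)\le\frac{\psi(d;T)-\psi(0;T)}d\le\frac{\psi_0(d)-\psi_0(-d)}d\le2\psi_0'(d)\le\frac{2G(d)}{1-q}.$$

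Using this bound on $\Omega$ and the inequality $\psi_0'(0)\le-\rho\varphi_0'(0)$ off $\Omega$, we find $G(0)\le\rho F_0(0)+\frac2{13}G(d)$. Hence

$$\Xi\le\Big(\rho-\frac1\rho\Big)G(0)+\frac2{13\rho}G(d)\le\frac{1333}{5460}\,G(d).$$

Now (4) gives $G(d)\le\frac{1333}{1365}G(d)+O(\epsilon)$. This is impossible for small $\epsilon$, because $G(d)\ge(1-q)\psi_0'(0)>0$. □

### Proof of Theorem 1

(i) Suppose first that monotonicity fails at $\mathbf y\in\{\mathbf y^2,\mathbf y^3\}$. By Lemma 1(a) and (L2), there is a set $S$ of label-2 positions such that

$$L(\mathbf y;-\lambda\mathbf 1_S)\to\infty\quad\text{as }\lambda\to\infty. \tag{5}$$

Consider the following distribution. The small numbers $\epsilon,\kappa,\tau\in(0,1)$ will be chosen in this order.

| Point | Label | Unnormalized mass |
|---|---|---|
| $x_1=(0,0)$ | 2 | $1$ |
| $x_2=(-1,0)$ | 2 | $\kappa$ |
| $x_3=(\tau^2,-\tau)$ | 3 | $\epsilon$ |
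| $x_4=(\tau,1)$ | 3 | $\epsilon\zeta$ |
| $(2k-4,0)$, for $k\ne2,3$ | $k$ | $\kappa$ |

The first coordinate ranks perfectly. Let $J(\beta)$ be the sum, over $m$-tuples of these points, of the loss of $\beta^\top x$ times the product of the masses. It is proportional to $R_L$.

Let $U(t)$ be the corresponding sum over tuples from $\{x_1,x_3,x_4\}$ when their scores are $0,0,t$. With $r$ from Lemma 1(b),

$$U(r)-U(0)=m\epsilon\zeta\{L(\mathbf y^3;r,0,\dots,0)-L(\mathbf y^3;\mathbf 0)\}+O(\epsilon^2).$$

Fix $\epsilon$ so that $U(r)=U(0)-3\gamma$ with $\gamma>0$. Since $U$ is convex, $U(t)\ge U(0)$ for $t\le0$.

Let $\beta^\circ=(0,r)$. Then $J(\beta^\circ)\to U(r)$ as $\kappa,\tau\to0$. The share of $N$ due to the pair $(x_3,x_1)$ tends to $1/(1+\zeta)$ as $\kappa\to0$. Fix $\kappa$ so that this share exceeds $1-\zeta$ and $J(\beta^\circ)<U(0)-2\gamma$ for all small $\tau$.

On the line $\beta^\top x_3=0$ we have $\beta=(\lambda,\tau\lambda)$, and $x_1,\dots,x_4$ have scores $0,-\lambda,0,2\tau\lambda$. By (5), there is $\Lambda>0$, independent of $\tau$, such that a single tuple contributes at least $U(0)$ to $J$ whenever $\lambda\ge\Lambda$. For $\lambda\le\Lambda$ and sufficiently small $\tau$,

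$$J(\beta)\ge U(2\tau\lambda)\ge U(0)-\gamma .$$

Thus $J\ge U(0)-\gamma>J(\beta^\circ)$ on the whole line, while $\beta^{\circ\top}x_3<0$. By Lemma 1(c), every minimizing sequence eventually scores $x_3$ strictly below $x_1$. Its ranking risk then exceeds $1-\zeta$.

If monotonicity fails at $\mathbf y^1$, then (5) holds with $\lambda\mathbf 1_S$ in place of $-\lambda\mathbf 1_S$. Negate $x_1,\dots,x_4$, give label 1 to $x_3$ and $x_4$, and use the last row of the table for $k\ne1,2$. The same argument applies with $r'$ in place of $r$.

(ii) Put $\varphi=mL(\mathbf y^3;\cdot)/c_{23}$ and $\psi=mL(\mathbf y^1;\cdot)/c_{12}$. Monotonicity and Lemma 1(b) verify the hypotheses of Lemma 2. On the configuration it supplies, give labels $1,2,3$ at $x$ the unnormalized masses

$$\epsilon a_x/c_{12},\qquad\mu_x,\qquad\epsilon b_x/c_{23}.$$

Every vector is concordant with $\mathbf y^2$, so $L(\mathbf y^2;\cdot)$ is constant. Group the tuples by the number of labels other than 2. This shows that $R_L$ is proportional to a constant plus $\epsilon V_\epsilon$, where $V_\epsilon-V$ is a finite combination of fixed finite convex functions with coefficients $O(\epsilon)$. By Lemma 2, for small $\epsilon$ minimizers exist and none is correct.

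Let $\Sigma=\sum_x(a_x+b_x)$, which is $41$ in configuration I and $161$ in configuration II. Since $l_0(t)+l_0(-t)=1$, we have, uniformly in $f$,

$$R(f)=\text{const}+\frac1\Sigma\sum_{x\ne x'}(b_x-a_x)\mu_{x'}\,l_0(f(x)-f(x'))+O(\epsilon). \tag{6}$$

A correct function minimizes every term of the sum. An incorrect one ties or reverses two consecutive points. In configuration I this adds at least $1/82$. In configuration II it adds at least

$$\frac{\min\{1-\delta,\ 60(1-\delta),\ 20\delta\}}{2\cdot161}=\frac{10\delta}{161}>\frac1{226\,m}.$$

Taking $\epsilon$ small completes the proof. □

### Proof of Theorem 2

Suppose that $L$ has both properties at all finitely supported distributions with proportions $\pi$.

*Step 1: $L$ is monotone at every $\mathbf y$.* If not, take $\mathbf u$ from Lemma 1(a), and let $k$ be the smallest label of a position with $u_i=1$. Then $u_i=0$ for $y_i<k$ and $u_i=1$ for $y_i>k$.

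Let $P_0$ have proportions $\pi$, with two points of label $k$ and one point of each other label. Write $y(x)$ for the label of $x$. Let $g$ equal 1 on the labels above $k$ and on one point of label $k$, and 0 elsewhere. Under $P_0$ we have $R_L(\lambda g)\to\infty$. Moreover, $g$ ties two points $x_+,x_-$ with $\Delta=y(x_+)-y(x_-)>0$.

Let $v=\inf R_L$ under $P_0$. The risk $R$ takes finitely many values, so consistency gives $\gamma>0$ such that $R_L(f)\ge v+3\gamma$ for every imperfect $f$. Choose $h$ with $R_L(h)<v+\gamma$; it is perfect. Set

$$g_\tau=g+\tau y(\cdot),\qquad\tilde g_\tau=g_\tau+\tau\Delta h.$$

We claim that for small $\tau>0$,

$$R_L(\lambda\tilde g_\tau)\ge v+2\gamma\quad\text{for all }\lambda\in\mathbb R. \tag{7}$$

For $\lambda\le0$ the function $\lambda\tilde g_\tau$ is imperfect, so (7) holds. Fix $\Lambda>0$ with $R_L(\Lambda g)>R_L(0)$. On $[0,\Lambda]$, the risk $R_L(\lambda\tilde g_\tau)$ converges uniformly to $R_L(\lambda g)\ge v+3\gamma$ as $\tau\to0$. For small $\tau$ we also have $R_L(\Lambda\tilde g_\tau)>R_L(0)$, and convexity gives (7) for $\lambda>\Lambda$.

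Now move a fraction $\kappa$ of the mass of $x_+$ to a new point $z$ with the same label. Put $g_\tau(z)=g_\tau(x_+)$ and $h(z)=h(x_-)-1$. The proportions are unchanged, and $\mathcal F=\operatorname{span}\{g_\tau,h\}$ contains the perfect function $g_\tau$. The members of $\mathcal F$ that tie $z$ with $x_-$ are the multiples of $g_\tau+\tau\Delta h$. By (7), their new surrogate risks are at least $(1-\kappa)^m(v+2\gamma)$. For small $\kappa$, this exceeds the new surrogate risk of $h$.

By Lemma 1(c), every sequence minimizing in $\mathcal F$ eventually places $z$ below $x_-$. This contradicts realizable consistency.

*Step 2: monotonicity contradicts Bayes consistency.* On a configuration of Lemma 2, give labels $1,2,3$ at $x$ the probabilities $\epsilon a_x/c_{12}$, $\pi_2\mu_x$ and $\epsilon b_x/c_{23}$. For each $k\ne2$, put the remaining probability of category $k$ on a new point $z_k$. Extend a function $f$ on the configuration to $f^\lambda$ by setting $f^\lambda(z_k)=\lambda(k-2)$.

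Increasing $\lambda$ is a concordant change on every tuple. So is passing from any other extension of $f$ to $f^\lambda$, once $\lambda$ is large. Thus the loss of each tuple decreases to its infimum over the scores of the $z_k$. This limit is finite, convex and shift invariant in the remaining scores. Moreover,

$$J_\epsilon(f)=\lim_{\lambda\to\infty}R_L(f^\lambda)$$

is the infimum of $R_L$ over all extensions of $f$.

If a tuple contains no configuration item of label 1 or 3, its limiting loss is constant. Indeed, any change of the label-2 scores becomes concordant when combined with a large increase of $\lambda$.

To describe the tuples with exactly one such item, let $Y_1,\dots,Y_{m-1}$ be independent with law $\pi$. Put $T_j^\lambda=T_j$ if $Y_j=2$, and $T_j^\lambda=\lambda(Y_j-2)$ otherwise. Define

$$\varphi(t;T)=\frac m{c_{23}}\,E\lim_{\lambda\to\infty}L(3,Y_1,\dots,Y_{m-1};t,T^\lambda),$$

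and define $\psi$ in the same way with label 1 and $c_{12}$.

Lowering a label-2 score while increasing $\lambda$ sufficiently is concordant in these lists, so $\varphi$ is non-decreasing in $T$. As $t\to\infty$, monotonicity shows that each limiting loss in $\varphi_0(t)$ tends to the infimum of $L$ for its label vector. At $t=0$, it exceeds that infimum whenever some $Y_j=2$, by (L3). Hence $\varphi_0'(0+)<0$. The corresponding statements for $\psi$ follow symmetrically.

Use the configuration supplied by Lemma 2. We have $J_\epsilon=\text{const}+\epsilon V_\epsilon$, where $V_\epsilon-V$ is again a finite combination of fixed finite convex functions with coefficients $O(\epsilon)$. So for small $\epsilon$, $J_\epsilon$ has an incorrect minimizer $f$, and $f^\lambda$ is minimizing for $R_L$ as $\lambda\to\infty$.

Let $f_0$ be correct. For large $\lambda$, the functions $f^\lambda$ and $f_0^\lambda$ order all pairs involving a point $z_k$ in the same way. The calculation leading to (6) gives

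$$N\{R(f^\lambda)-R(f_0^\lambda)\}\ge10\delta\pi_2\epsilon-O(\epsilon^2)>0,$$

which contradicts Bayes consistency. □

### Proof of Theorem 3

Replace $P$ by the distribution proportional to $w_yP(dx,dy)$ and set the weights to one. This preserves $R$ and multiplies $R_{L_m}$ by a constant. We may therefore assume $w_k\equiv1$.

*Realizable consistency.* Non-negativity, (L1) and (L2) are immediate. Suppose that $\mathbf t$ strictly orders all pairs with different labels correctly. Then $M_{\mathbf y}(\lambda\mathbf t)=0$ for $\lambda\ge0$, and subadditivity gives $M_{\mathbf y}(\lambda\mathbf t+\mathbf Z)\le M_{\mathbf y}(\mathbf Z)$. The left side vanishes for large $\lambda$, so $L_m(\mathbf y;\lambda\mathbf t)\to0$ by dominated convergence.

If instead $y_i>y_j$ and $t_i\le t_j$, the transposition of $i$ and $j$ gives

$$L_m(\mathbf y;\mathbf t)\ge(s_{y_i}-s_{y_j})E(Z_j-Z_i)_+>0.$$

This proves (L3). On a finite support, the two facts also show that $\inf_{\mathcal F}R_{L_m}=0$ whenever $\mathcal F$ contains a perfect function, and that minimizing sequences are then eventually perfect.

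*Decomposition of the excess risk.* Let $\eta(x)=E(s_Y\mid X=x)$. Exchanging the two items gives

$$NR(f)=\frac N2-\frac14E\big[\{\eta(X)-\eta(X')\}\operatorname{sgn}\{f(X)-f(X')\}\big].$$

Thus $\eta$ is optimal, and

$$N\{R(f)-R^*\}=E\big[\{\eta(X)-\eta(X')\}_+\,l_0(f(X)-f(X'))\big].$$

For any bounded $\hat\eta$, the triangle inequality and $l_0(t)+l_0(-t)=1$ yield

$$N\{R(f)-R^*\}\le E|\hat\eta(X)-\eta(X)|+E\big[\{\hat\eta(X)-\hat\eta(X')\}_+I(f(X)\le f(X'))\big]. \tag{8}$$

Put $T_i=f(X_i)+Z_i$. Reassign the $m$ observed labels to the items in the order of the $T_i$, and let $\hat Y_1$ be the label received by item 1. Take $\hat\eta(x)=E(s_{\hat Y_1}\mid X_1=x)$ and $e=\hat\eta-\eta$. By the rearrangement inequality, $e(x)=E(\partial L_m/\partial t_1\mid X_1=x)$.

*The first term of (8).* The function $M_{\mathbf y}$ is Lipschitz with constant $b=(s_K-s_1)\sqrt m$. Gaussian integration by parts gives

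$$v^\top\nabla^2L_m\,v=E\big[(v^\top\nabla M_{\mathbf y}(\mathbf t+\mathbf Z))(v^\top\mathbf Z)\big]\le b\|v\|^2.$$

Consequently $R_{L_m}(f-e/b)\le R_{L_m}(f)-\frac m{2b}E\,e(X)^2$ whenever $R_{L_m}(f)$ is finite, and so

$$E\,e(X)^2\le\frac{2(s_K-s_1)}{\sqrt m}\{R_{L_m}(f)-\inf R_{L_m}\}.$$

*The second term of (8).* Let $Q_k(x)=P(\hat Y_1>k\mid X_1=x)$ and $\Pi_k=P(Y>k)$. Then

$$\hat\eta=s_1+\sum_{k<K}(s_{k+1}-s_k)Q_k,\qquad N=\sum_{k<K}(s_{k+1}-s_k)\Pi_k(1-\Pi_k).$$

Introduce one more independent item $(X_0,Y_0,Z_0)$. It suffices to prove, for each $k$, that

$$D_k:=E\big[\{Q_k(X_1)-Q_k(X_0)\}_+I(f(X_1)\le f(X_0))\big]\le\frac6m\Pi_k(1-\Pi_k). \tag{9}$$

Write $I_i=I(Y_i>k)$, $n_0=\sum_{i=2}^mI_i$ and $\nu(t)=\#\{2\le i\le m:T_i>t\}$. Item 1 receives a label above $k$ exactly when $\nu(T_1)<n_0+I_1$. Hence

$$Q_k(x)=H(f(x))+P(I_1=1,\ \nu(T_1)=n_0\mid X_1=x),$$

where $H(t)=P(\nu(t+Z_1)<n_0)$ is non-decreasing. It follows that

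$$D_k\le P\big(I_1=1,\ \nu(T_1)=n_0,\ f(X_1)\le f(X_0)\big).$$

Split this event according to whether $T_0>T_1$. Condition on all $(X_i,Y_i)$ and on $T_2,\dots,T_m$. When $f(X_1)\le f(X_0)$ and $T_0<T_1$, exchanging the values of $T_0$ and $T_1$ does not decrease their joint normal density. Therefore $D_k\le P(\mathcal A_1)+P(\mathcal A_0)$, where

$$\mathcal A_j=\{I_1=1,\ T_0>T_1,\ \nu(T_j)=n_0\},\qquad j=0,1.$$

Sort all $m+1$ items by decreasing $T_i$, and let $n=\sum_{i=0}^mI_i$. Given the sorted sequence of indicators, the positions of items 0 and 1 are uniform over the $m(m+1)$ ordered pairs. On both events, $n=n_0+1+I_0$.

* On $\mathcal A_1$, item 1 is in position $n+1-I_0$ and item 0 is among the first $n$. The position of item 0 determines $I_0$, and hence the position of item 1. At most $n$ pairs qualify.
* On $\mathcal A_0$, item 0 is in position $n-1$ or $n$, and item 1 occupies one of the $n$ positions with indicator one. At most $2n$ pairs qualify.

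Thus $D_k\le3E(n)/\{m(m+1)\}=3\Pi_k/m$.

Replacing $(f,Z_i,I_i)$ by $(-f,-Z_i,1-I_i)$ turns $Q_k$ into $1-Q_k$ and leaves $D_k$ unchanged. So $D_k\le3(1-\Pi_k)/m$ as well. Since $\min(\Pi_k,1-\Pi_k)\le2\Pi_k(1-\Pi_k)$, this proves (9).

Substituting both bounds into (8) gives the regret inequality, and hence $\mathcal E(L_m)\le6/m$. □

### Proof of Proposition 1

As above, assume $w_k\equiv1$. Let $p_k(t)\propto e^{s_kt-\theta_k}$ be the fitted probabilities, and put $\hat\eta(x)=\sum_ks_kp_k(f(x))$ and $e=\hat\eta-\eta$.

The second derivative of $\ell$ in $t$ is a variance, and is at most $b=(s_K-s_1)^2$. Replacing $f$ by $f-e/b$ therefore lowers the risk by at least $E\,e(X)^2/(2b)$. Along a minimizing sequence, the first term of (8) tends to zero. The second term vanishes because $\hat\eta$ is an increasing function of $f$. This proves Bayes consistency.

Let $g\in\mathcal F$ be perfect on a finite support. Choose $\xi_1<\dots<\xi_{K-1}$ such that, on the support, $g(x)>\xi_j$ when $y>j$ and $g(x)<\xi_j$ when $y\le j$. Put $\theta_k=\sum_{j<k}(s_{j+1}-s_j)\xi_j$. Then $s_kg(x)-\theta_k$ is uniquely maximized at the true label, so the risk of $(\lambda g,\lambda\theta)$ tends to zero.

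Along any minimizing sequence, every true label therefore eventually has fitted probability above $1/2$. If $y>y'$ and $t\le t'$, however, then

$$p_y(t)p_{y'}(t')\le p_{y'}(t)p_y(t')\le\{1-p_y(t)\}\{1-p_{y'}(t')\},$$

so $p_y(t)$ and $p_{y'}(t')$ cannot both exceed $1/2$. The sequence is thus eventually perfect. □
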